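\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[english]{babel}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Sym}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\newcommand{\head}[1]{\vspace{4mm}\noindent\textbf{#1}}
\newcommand{\refitem}{\vspace{3mm}\noindent}

\title{A sharp uniqueness theorem for the Gaussian approximation of Gaussian scale mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $V$ be a random positive definite matrix of order $n$, independent of $Z\sim N(0,I_n)$. We prove that the best Gaussian approximation of $V^{1/2}Z$ in $L^2(\R^n)$ is unique when $\tr(V)\tr(V^{-1})\le (n+4)^2$ almost surely. The cone defined by this inequality is maximal: if any single matrix is added to it, it carries a mixture with at least two best approximations. This settles the uniqueness question raised by Letac and Massam, and gives in each dimension the exact bound on the condition number of $V$ which guarantees uniqueness.

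\noindent\textsc{Keywords:} Gaussian scale mixture, best approximation, uniqueness, condition number.
\newline\textsc{AMS Classification MSC2020:} Primary 62H10, Secondary 41A52, 15A45.
\end{abstract}

\section{Introduction}

Let $\PP$ be the cone of real positive definite matrices of order $n$, and for $t\in\PP$ let $g_t$ be the density of $N(0,t)$. A random matrix $V\in\PP$ with law $\mu$ defines the Gaussian scale mixture
$$f(x)=\int_{\PP}g_v(x)\,\mu(dv),\qquad x\in\R^n.$$
When $f\in L^2(\R^n)$, Letac and Massam (2020) show that $t\mapsto\|f-g_t\|_2$ has a minimizer $t_0$. Their main theorem says that $t_0$ is unique for $n=1$. For $n\ge2$ they prove uniqueness when $V$ is a random multiple of $I_n$, and they leave the general case open, while considering uniqueness ``highly probable''. Our purpose is to find out how far uniqueness extends. The answer involves, for $\sigma\in\PP$, the function and the cone
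\begin{equation}\label{CONE}
\phi_\sigma(v)=\sqrt{\tr(\sigma^{-1}v)\,\tr(\sigma v^{-1})},\qquad
\CC_\sigma=\{v\in\PP\,;\ \phi_\sigma(v)\le n+4\}.
\end{equation}
We have $\phi_\sigma(v)\ge n$, with equality exactly when $v$ is a multiple of $\sigma$. Membership in $\CC_\sigma$ restricts the shape of $v$ and leaves its size free.

Section 2 reviews earlier work and computes the first two derivatives of the squared distance. Section 3 contains the main result, Theorem 3.4: if $\mu(\CC_\sigma)=1$ for some $\sigma$, then $t_0$ is unique, and it is even the only critical point. Both uniqueness results of Letac and Massam correspond to the case $\phi_{I_n}(V)=n$. In Section 4 we show that uniqueness can fail in every dimension $n\ge2$, and that Theorem 3.4 becomes false if $\CC_\sigma$ is replaced by any strictly larger set (Theorem 4.2). Corollary 4.3 gives the exact threshold for the condition number of $V$, which is $17+12\sqrt2$ in the plane. We end with an explicit counterexample with two components, and with a mixture which has a continuum of best approximations.

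\section{The approximation problem: a review}

We write $a^*$ for the transpose of $a$. The space $\mathcal M$ of all real $n\times n$ matrices carries the scalar product $\langle a,b\rangle=\tr(a^*b)$, and $\Sym$ is the subspace of symmetric matrices, with its usual order. Since $\int g_vg_t=(2\pi)^{-n/2}\det(v+t)^{-1/2}$, for $f\in L^2(\R^n)$ we have
$$\|f-g_t\|_2^2=\|f\|_2^2+(2\pi)^{-n/2}J(t),$$
where
\begin{equation}\label{J}
J(t)=J_\mu(t)=\frac1{\sqrt{\det(2t)}}-2\,\E\left(\frac1{\sqrt{\det(V+t)}}\right).
\end{equation}
Because $(V+t)^{-1}\le t^{-1}$, we can differentiate under the expectation, and $J$ is smooth on $\PP$ for every $\mu$. We shall work with $J$, so that no integrability assumption is needed. Note that $J_\mu$ is affine in $\mu$. Also, if $a$ is invertible and $\mu'$ is the law of $aVa^*$, then
\begin{equation}\label{EQUIV}
J_{\mu'}(ata^*)=|\det a|^{-1}J_\mu(t).
\end{equation}

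Theorem 5.2 of Letac and Massam (2020) gives the existence of a minimizer, together with the equation of the critical points
\begin{equation}\label{LM}
\int_\PP\frac{(v+t)^{-1}}{\sqrt{\det(v+t)}}\,\mu(dv)=c_n\frac{t^{-1}}{\sqrt{\det t}},\qquad c_n=2^{-1-n/2}.
\end{equation}
Their uniqueness results, Theorem 3.1 for $n=1$ and Proposition 5.3 for $V=\Lambda I_n$, reduce \eqref{LM} to a monotone equation in one real unknown. For mixtures whose components have different means, $L^2$ fitting is known to have competing minima already on the line. D'Ortenzio and Manes (2021) observe this numerically for the approximation by one Gaussian. Teixeira, de Oliveira and de Gusm\~ao (2026) give a computer-assisted example of a tie in the related problem of fitting a common variance to two components. Here all components are centered, and a failure of uniqueness can only come from the shapes of the covariances.

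For $w\in\PP$ and $h\in\Sym$ we set
$$P_w=(I_n+w)^{-1},\qquad Q_w=I_n-P_w=wP_w,\qquad \Delta_w=\sqrt{\det P_w},$$
\begin{equation}\label{H}
H_w(h)=\tr(P_wh)\tr(Q_wh)+2\tr(P_whQ_wh).
\end{equation}
When $t$ is fixed we put $W=t^{-1/2}Vt^{-1/2}$, and we abbreviate $P_W,Q_W,\Delta_W$ to $P,Q,\Delta$. These three random variables are bounded. For $x\in\mathcal M$ we write $q(x)=(\tr x)^2+2\tr(x^2)$. The next proposition collects the facts which hold for every $\mu$. It includes the existence result and equation \eqref{LM} of Letac and Massam, in the form that we need.

\head{Proposition 2.1.}
\begin{enumerate}
\item The matrix $t$ is a critical point of $J$ if and only if
\begin{equation}\label{CRIT}
\E(\Delta P)=c_nI_n,
\end{equation}
which is equivalent to \eqref{LM}. In this case, for all $h\in\Sym$,
\begin{equation}\label{HESS}
\frac{d^2}{dr^2}J(t+r\,t^{1/2}ht^{1/2})\Big|_{r=0}=\frac{\E(\Delta H_W(h))}{2\sqrt{\det t}}.
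\end{equation}
\item The open set $\Omega=\{J<0\}$ is nonempty, connected, and contains all critical points. For $\eta>0$ the set $\{J\le-\eta\}$ is compact. Hence the minimizers of $J$ form a nonempty compact set. They stay in a fixed compact subset of $\PP$ when $\mu$ ranges over the laws carried by a fixed compact subset of $\PP$.
\item If $t\le t'$ are both critical points, then $t=t'$.
\end{enumerate}

\head{Proof.} We have
$$\tfrac12\sqrt{\det t}\;J(t+r\,t^{1/2}ht^{1/2})=c_n\det(I_n+rh)^{-1/2}-\E\big(\Delta\det(I_n+rPh)^{-1/2}\big)$$
and $\det(I_n+rx)^{-1/2}=1-\frac r2\tr x+\frac{r^2}8q(x)+O(r^3)$. The terms of first order give \eqref{CRIT}. The second derivative of the right-hand side at $r=0$ is $\frac14[c_nq(h)-\E(\Delta q(Ph))]$. Under \eqref{CRIT} we can write
$$c_nq(h)=\E\big(\Delta[\tr(Ph)\tr h+2\tr(Ph^2)]\big),$$
and \eqref{HESS} follows.

For part 2, write $J(t)=2(\det t)^{-1/2}(c_n-\E\Delta)$, so that $\Omega=\{t;\ \E\Delta>c_n\}$. Since $W$ has the same eigenvalues as $V^{1/2}t^{-1}V^{1/2}$, both $\Delta$ and $\tr P$ are strictly increasing in $t$. Also $\Delta\to1$ when $t=rI_n$ and $r\to\infty$. Thus $\Omega$ is nonempty, and two points $t,t'$ of $\Omega$ are joined to $t+t'$ by segments lying in $\Omega$. At a critical point $nc_n=\E(\Delta\tr P)<n\E\Delta$, so this point is in $\Omega$.

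Denoting by $\lambda_{\min}$ the smallest eigenvalue, we have
$$\Delta\le(1+\tr W)^{-1/2}\le\big(1+\lambda_{\min}(V)/\lambda_{\min}(t)\big)^{-1/2}.$$
By dominated convergence there is $\delta>0$ such that $t\ge\delta I_n$ on $\Omega$. If $J(t)\le-\eta$, then moreover $\det t\le4/\eta^2$. These two inequalities define a compact subset of $\PP$. If $aI_n\le V\le bI_n$ for positive numbers $a,b$, then $\delta$ can be chosen to depend only on $a$ and $n$. Furthermore $J(rI_n)\le2r^{-n/2}(c_n-(1+b/r)^{-n/2})$, which for large $r$ gives $\min J\le-\eta$ with $\eta>0$ depending only on $b$ and $n$. This proves part 2.

Part 3 holds because $\E(\Delta\tr P)$ is strictly increasing in $t$ and equals $nc_n$ at each critical point. \hfill$\square$

\section{Uniqueness of the best normal approximation}

We write $\phi=\phi_{I_n}$. Since $\phi_\sigma(v)=\phi(\sigma^{-1/2}v\sigma^{-1/2})$, formula \eqref{EQUIV} reduces all our statements to the case $\sigma=I_n$.

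\subsection{The critical points}

The function $J$ is not convex, but it will be enough to know its Hessian at the critical points.

\head{Lemma 3.1.} If the Hessian of $J$ is positive definite at every critical point, then $J$ has exactly one critical point.

\head{Proof.} A trajectory of the flow $\dot t=-\nabla J(t)$ which starts in $\Omega$ stays in a compact sublevel set. It is therefore defined for all positive times, and $\|\nabla J\|^2$ is integrable along it, so it accumulates at a critical point. This point is asymptotically stable, and the trajectory converges to it. The basins of attraction in $\Omega$ of the critical points are thus nonempty, open and disjoint, and they cover the connected set $\Omega$. \hfill$\square$

\vspace{4mm}
The next lemma is the heart of the paper. The form $H_W$ depends on $W$, hence on the unknown $t$, whereas the hypothesis concerns $V$. To eliminate $t$, we bound the Hessian below by a form $B$ defined on all of $\mathcal M$, and we estimate $B(x,xt)$ instead of $B(x,x)$. Passing from the first of these to the second is the classical device of Lyapunov's theorem (see Horn and Johnson (1991), Chapter 2).

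\head{Lemma 3.2.} Suppose that $\phi(V)\le n+4$ almost surely.
\begin{enumerate}
\item The Hessian of $J$ is positive semidefinite at each critical point. It is positive definite there if $\Pr(\phi(V)<n+4)>0$.
\item The set of critical points is at most countable.
\end{enumerate}

\head{Proof.} Fix a critical point $t$, and define for $x,y\in\mathcal M$
$$B(x,y)=\E\big(\Delta\,[\tr(Px)\tr(Qy)+2\tr(x^*PQy)]\big).$$
This bilinear form is symmetric. Indeed $PQ$ is a symmetric matrix, and by \eqref{CRIT}
$$\E\big(\Delta\tr(Px)\tr(Qy)\big)=c_n\tr x\,\tr y-\E\big(\Delta\tr(Px)\tr(Py)\big).$$
For $h\in\Sym$ we have
$$\tr(PhQh)-\tr(hPQh)=\tr(P^2h^2)-\tr(PhPh)=\tfrac12\|Ph-hP\|^2,$$
and consequently
\begin{equation}\label{HB}
\E(\Delta H_W(h))\ge B(h,h).
\end{equation}

Given $x\in\mathcal M$, consider the random matrices
$$z=W^{1/2}Px\,t^{1/2},\qquad a=W^{-1/2}t^{-1/2},\qquad b=W^{1/2}t^{1/2}.$$
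From $Q=WP$ and $V=t^{1/2}Wt^{1/2}$ we get
$$\langle a,z\rangle=\tr(Px),\qquad\langle b,z\rangle=\tr(Qxt),\qquad\|z\|^2=\tr(x^*PQxt),$$
$$\|a\|^2=\tr(V^{-1}),\qquad\|b\|^2=\tr V,\qquad\langle a,b\rangle=n.$$
Put $a_0=a/\|a\|$ and $b_0=b/\|b\|$, so that $\|a_0-b_0\|^2=2-2n/\phi(V)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{RICHARD}
\langle a,z\rangle\langle b,z\rangle=\frac{\phi(V)}4\big(\langle a_0+b_0,z\rangle^2-\langle a_0-b_0,z\rangle^2\big)\ge\frac{n-\phi(V)}2\|z\|^2.
\end{equation}
(This is the inequality of Richard and Buzano; see Popa and Ra\c{s}a (2007).) When $\phi(V)>n$, equality forces $z$ to be a multiple of $a_0-b_0$. We obtain
\begin{equation}\label{KEY}
B(x,xt)=\E\big(\Delta[\langle a,z\rangle\langle b,z\rangle+2\|z\|^2]\big)\ge\tfrac12\E\big(\Delta\,(n+4-\phi(V))\,\|z\|^2\big)\ge0.
\end{equation}
Now let $x\ne0$ be an eigenvector of the symmetric form $B$, that is $B(x,y)=\lambda\langle x,y\rangle$ for all $y$. Taking $y=xt$ gives $\lambda\|xt^{1/2}\|^2=B(x,xt)$. By \eqref{KEY} we have $\lambda\ge0$. Since $z\ne0$, we have $\lambda>0$ if $\Pr(\phi(V)<n+4)>0$. With \eqref{HESS} and \eqref{HB}, this proves part 1.

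For part 2, the nondegenerate critical points are isolated, so we only have to count the degenerate ones. Let $t$ be such a point, and take $h\in\Sym\setminus\{0\}$ with $\E(\Delta H_W(h))=0$. Since $B$ is positive semidefinite, \eqref{HB} shows that any such $h$ belongs to the kernel $\mathcal N$ of $B$.

If $x\in\mathcal N\setminus\{0\}$, then $B(x,xt)=0$. By \eqref{KEY}, almost surely $\phi(V)=n+4$ and equality holds in \eqref{RICHARD}. Set $\gamma=(\tr V/\tr V^{-1})^{1/2}$, so that $\|b\|(a_0-b_0)=W^{-1/2}t^{-1/2}(\gamma I_n-V)$. Then, almost surely,
\begin{equation}\label{EQUAL}
W^{1/2}Px\,t^{1/2}=\xi\,W^{-1/2}t^{-1/2}(\gamma I_n-V)
\end{equation}
for some random scalar $\xi\neq0$. It follows that any two nonzero elements of $\mathcal N$ are proportional, and $\mathcal N=\R h$.

The symmetric form $B_1(x,y)=B(x,yt)+B(xt,y)$ is positive semidefinite by \eqref{KEY}, and $B_1(h,h)=0$. Hence $0=B_1(h,y)=B(ht,y)$ for all $y$, which means $ht\in\mathcal N$. Thus $ht=\tau h$ for a number $\tau$, and by transposition $th=\tau h$. In other words $t$ acts on the range $F$ of $h$ as multiplication by $\tau$. In particular $\tau>0$ and $ht^{1/2}=t^{1/2}h=\sqrt\tau\,h$, and by \eqref{HESS} the kernel of the Hessian at $t$ is $\R h$.

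Take $x=h$ in \eqref{EQUAL} and compare the kernels of the two sides. We find that the symmetric matrices $h$ and $\gamma I_n-V$ have almost surely the same kernel, and therefore the same range $F$. As $\gamma I_n-V$ does not involve $t$, the space $F$ is the same for all degenerate critical points. All these points therefore lie in the linear space
$$\mathcal L=\{s\in\Sym\,;\ s\text{ acts on }F\text{ as multiplication by a scalar}\}.$$
On the other hand $h\notin\mathcal L$. Otherwise $h$ would be a nonzero multiple of the orthogonal projection on $F$, and \eqref{H} would give $H_W(h)>0$. Consequently the restriction of $J$ to $\mathcal L\cap\PP$ has a positive definite Hessian at $t$, and $t$ is isolated among the critical points which lie in $\mathcal L$. The degenerate critical points thus form a discrete set, which is at most countable. \hfill$\square$

\vspace{4mm}
We also need to locate the critical points.

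\head{Lemma 3.3.} Suppose that $\phi(V)\le K$ almost surely, and let $t$ be a critical point. Then $\phi(t)\le K$. If $\phi(t)=K$, then $V$ is almost surely a multiple of $t$.

\head{Proof.} Let $\alpha=\tr t$ and $\beta=\tr t^{-1}$. Since $P^{-1}=I_n+W$ and $Q^{-1}=I_n+W^{-1}$, the Cauchy--Schwarz inequality gives
\begin{align*}
\alpha^2&\le\tr(tP)\tr(tP^{-1})=\tr(tP)\,(\alpha+\tr V),\\
\beta^2&\le\tr(t^{-1}Q)\tr(t^{-1}Q^{-1})=\tr(t^{-1}Q)\,(\beta+\tr V^{-1}).
\end{align*}
The first inequality is strict unless $P$ is a multiple of $I_n$, that is, unless $V$ is a multiple of $t$. Therefore
\begin{align*}
\frac{\tr(tP)}\alpha-\frac{\tr(t^{-1}P)}\beta&\ge\frac\alpha{\alpha+\tr V}+\frac\beta{\beta+\tr V^{-1}}-1\\
&=\frac{\phi(t)^2-\phi(V)^2}{(\alpha+\tr V)(\beta+\tr V^{-1})}.
\end{align*}
By \eqref{CRIT}, the product of $\Delta$ and the left-hand side has mean zero. If $\phi(t)\ge K$, the right-hand side is nonnegative, so both sides vanish almost surely. Then $V$ is almost surely a multiple of $t$, and $\phi(t)=\phi(V)\le K$. \hfill$\square$

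\subsection{The uniqueness theorem}

\head{Theorem 3.4.} Let $n\ge1$ and let $V\sim\mu$ be a random matrix in $\PP$. Suppose that there is $\sigma\in\PP$ such that
$$\tr(\sigma^{-1}V)\,\tr(\sigma V^{-1})\le(n+4)^2\quad\text{almost surely.}$$
\begin{enumerate}
\item Equation \eqref{LM} has exactly one solution $t_0$ in $\PP$, and $t_0$ is the unique minimizer of $J$.
\item If $f\in L^2(\R^n)$, then $N(0,t_0)$ is the unique best approximation of $f$ in $L^2(\R^n)$ among all the laws $N(y,t)$ with $y\in\R^n$ and $t\in\PP$.
\item We have $\phi_\sigma(t_0)\le\operatorname{ess\,sup}\phi_\sigma(V)$, so that $t_0\in\CC_\sigma$. Moreover $\E\tr(t_0^{-1}V)\ge n$.
\end{enumerate}

\head{Proof.} Minimizers exist and are critical points, so for part 1 we must show that there is only one critical point. If $\Pr(\phi_\sigma(V)<n+4)>0$, this follows from \eqref{EQUIV} and Lemmas 3.1 and 3.2. We call this the strict case.

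In the general case, assume $\sigma=I_n$. The set of minimizers is nonempty and compact, and it is at most countable by Lemma 3.2. It therefore has an isolated point $t_0$. Suppose that $t_1\ne t_0$ is another critical point. If $V$ were almost surely a multiple of $t_1$, we would be in the strict case with $t_1$ in place of $\sigma$, which is impossible. Hence $\phi(t_1)<n+4$ by Lemma 3.3. For $0<\varepsilon<1$, the law $\mu_\varepsilon=(1-\varepsilon)\mu+\varepsilon\delta_{t_1}$ then falls under the strict case, and
$$J_{\mu_\varepsilon}=(1-\varepsilon)J_\mu+\varepsilon J_{\delta_{t_1}}.$$
The point $t_1$ is critical for both terms, so it is the only critical point of $J_{\mu_\varepsilon}$. Choose a closed ball $D\subset\PP$ centered at $t_0$ which contains neither $t_1$ nor any other minimizer of $J_\mu$. Then $J_\mu(t_0)<\min_{\partial D}J_\mu$, and the same inequality holds for $J_{\mu_\varepsilon}$ when $\varepsilon$ is small. Thus $J_{\mu_\varepsilon}$ has a critical point inside $D$, a contradiction.

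For part 2, the $L^2$ norm of $g_t(\cdot-y)$ does not depend on $y$, while $\int f(x)g_t(x-y)dx=\E(g_{V+t}(y))$ has a strict maximum at $y=0$.

The first statement of part 3 is Lemma 3.3. For the second we use Jensen's inequality, as Letac and Massam do for $n=1$. At $t=t_0$ put $X=\frac1n\tr W$. The inequalities between the arithmetic, geometric and harmonic means give $\Delta\ge(1+X)^{-n/2}$ and $\frac1n\tr P\ge(1+X)^{-1}$. If $\E X<\infty$, then by \eqref{CRIT}
$$2^{-1-n/2}\ge\E\big((1+X)^{-1-n/2}\big)\ge(1+\E X)^{-1-n/2}.$$
Hence $\E X\ge1$ in all cases. \hfill$\square$

\vspace{4mm}
For $n=1$ the hypothesis always holds, and the last inequality of the theorem is the bound $t_0\le\E(V)$ of Letac and Massam.

\head{Example 1.} Consider a spiked covariance $V=\Lambda(I_n+(R-1)UU^*)$, where $\Lambda,R>0$, where $U$ is a unit vector, and where the joint law of $(\Lambda,R,U)$ is arbitrary. Then
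$$\phi(V)^2=n^2+(n-1)(R+R^{-1}-2).$$
Thus Theorem 3.4 applies in every dimension as soon as $1/9\le R\le9$.

\section{Maximality of the cone and non uniqueness}

In this section $n\ge2$. The map $w\mapsto S_w=2P_w-I_n$ is a homeomorphism from $\PP$ onto the set of symmetric matrices with spectrum in $(-1,1)$, and $S_{w^{-1}}=-S_w$. Substituting $P_w=\frac12(I_n+S_w)$ and $Q_w=\frac12(I_n-S_w)$ in \eqref{H} gives
\begin{equation}\label{HS}
4H_w(h)=q(h)-q(S_wh).
\end{equation}
We put $\psi(\lambda)=(1+\lambda)^{-1-n/2}$. This is a decreasing bijection from $(0,\infty)$ onto $(0,1)$, with $\psi(1)=c_n$ and $\Delta_{\lambda I_n}P_{\lambda I_n}=\psi(\lambda)I_n$.

\subsection{Adding one matrix to the cone}

We begin with a way to produce critical points which are not minima.

\head{Lemma 4.1.} Let $\rho$ be a probability on $\PP$ such that, for some number $m$ and some $h\in\Sym$,
$$\int\Delta_wP_w\,\rho(dw)=mI_n,\qquad\int\Delta_wH_w(h)\,\rho(dw)<0.$$
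Let $0<\varepsilon<c_n$. Then there exist $\lambda\in(0,1)$ and $p\in(0,1-\varepsilon)$ such that $I_n$ is a critical point, but not a local minimizer, of $J_{\mu_*}$, where
\begin{equation}\label{MUSTAR}
\mu_*=\varepsilon\rho+p\,\delta_{\lambda I_n}+(1-\varepsilon-p)\,\delta_{\lambda^{-1}I_n}.
\end{equation}

\head{Proof.} At $t=I_n$, equation \eqref{CRIT} reads
$$\varepsilon m+p\,\psi(\lambda)+(1-\varepsilon-p)\,\psi(1/\lambda)=c_n.$$
As $\lambda\to0$, its solution $p$ tends to $c_n-\varepsilon m$. This limit lies in $(0,1-\varepsilon)$, since $0<m<1$ and $\varepsilon<c_n<1/2$. Furthermore
$$H_{\lambda I_n}(h)=H_{\lambda^{-1}I_n}(h)=\frac{\lambda}{(1+\lambda)^2}\,q(h)\to0.$$
Hence \eqref{HESS} is negative for small $\lambda$. \hfill$\square$

\vspace{4mm}
A critical point which is not a minimum does not by itself yield two global minimizers. For this we use a topological argument, in the spirit of the fixed point proofs in the theory of Chebyshev sets (see Klee (1961) and Vlasov (1973)).

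\head{Theorem 4.2.} Let $\sigma\in\PP$, let $v\in\PP\setminus\CC_\sigma$ and let $\varepsilon>0$. There is a probability $\mu$, carried by at most four points, with the following properties.
\begin{enumerate}
\item $\mu(\CC_\sigma\cup\{v\})=1$.
\item If $V\sim\mu$, then $\Pr(\phi_\sigma(V)\le n+\varepsilon)\ge1-\varepsilon$.
\item The function $t\mapsto\|f-g_t\|_2$ has at least two global minimizers.
\end{enumerate}

\head{Proof.} We may assume $\sigma=I_n$ and $\varepsilon<c_n$. For $0\le\theta\le1$ define $u_\theta\in\PP$ by $S_{u_\theta}=-\theta S_v$. Then $u_0=I_n$ and $u_1=v^{-1}$, so $\phi(u_0)=n$ and $\phi(u_1)=\phi(v)>n+4$. Fix $\theta\in(0,1)$ such that $u=u_\theta$ satisfies $\phi(u)=n+4$. Let
$$\gamma=(\tr u/\tr u^{-1})^{1/2},\qquad h=Q_u^{-1}(\gamma I_n-u).$$
The matrix $h$ is symmetric and nonzero, and it commutes with $u$. Using $\gamma\tr u^{-1}=\gamma^{-1}\tr u=n+4$, we find
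$$\tr(P_uh)=4,\qquad\tr(Q_uh)=-4\gamma,\qquad\tr(P_uhQ_uh)=\tr\big(u^{-1}(\gamma I_n-u)^2\big)=8\gamma.$$
Thus $H_u(h)=0$. By \eqref{HS} this means $q(h)=\theta^2q(S_vh)$, and therefore
$$4H_v(h)=(1-\theta^{-2})\,q(h)<0.$$
Let $\rho$ be the probability on $\{v,u\}$ whose masses are proportional to $\theta/\Delta_v$ and $1/\Delta_u$. Since $\theta P_v+P_u=\frac{1+\theta}2I_n$, Lemma 4.1 applies to $\rho$. Write the law \eqref{MUSTAR} as $\mu_*=p\,\delta_{\lambda I_n}+(1-p)\nu$. The probability $\nu$ is carried by $\{v,u,\lambda^{-1}I_n\}$, and $\int\Delta_wP_w\,\nu(dw)=m'I_n$ for some number $m'$.

We now embed $\mu_*$ in a family of laws. On $[0,1-p]$ the function $s\mapsto(c_n-sm')/(1-s)$ is monotone, and it goes from $\psi(1)$ to $\psi(\lambda)$. Hence the equation
$$(1-s)\,\psi(\lambda_s)+sm'=c_n$$
defines a continuous function $s\mapsto\lambda_s>0$, with $\lambda_0=1$ and $\lambda_{1-p}=\lambda$. Let $D$ be a closed ball of $\Sym$ centered at $I_n$, so small that $D\subset\PP$ and $\phi\le n+\varepsilon$ on $D$. Put
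$$\mu_{s,x}=(1-s)\,\delta_{\lambda_sx}+s\nu,\qquad 0\le s\le1-p,\quad x\in D.$$
Each of these laws has at most four atoms and has properties 1 and 2. Also $\mu_{1-p,I_n}=\mu_*$. By \eqref{CRIT}, the point $I_n$ is critical for $J_{\mu_{s,x}}$ if and only if $\Delta_{\lambda_sx}P_{\lambda_sx}=\psi(\lambda_s)I_n$. This equality forces $x$ to be a multiple of $I_n$, and $\psi$ is injective. Therefore
\begin{equation}\label{ONLY}
I_n\text{ is a critical point of }J_{\mu_{s,x}}\text{ if and only if }x=I_n.
\end{equation}

Suppose that each $J_{\mu_{s,x}}$ has a unique minimizer $T(s,x)$. The map $T$ has a closed graph, and by Proposition 2.1 it takes its values in a compact subset of $\PP$. It is therefore continuous. We have $T(0,x)=x$, because $\mu_{0,x}=\delta_x$. By \eqref{ONLY}, $T(s,x)\ne I_n$ for all $s$ and all $x\in\partial D$. The homotopy invariance of the Brouwer degree now gives $x\in D$ such that $T(1-p,x)=I_n$. By \eqref{ONLY} again, $x=I_n$. Thus $I_n$ minimizes $J_{\mu_*}$, contrary to Lemma 4.1.

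Hence some $J_{\mu_{s,x}}$ has at least two minimizers. The corresponding mixture is finite, so it belongs to $L^2(\R^n)$, and property 3 holds. \hfill$\square$

\subsection{The critical condition number}

Let $\cond(v)$ be the ratio of the largest to the smallest eigenvalue of $v$. Define $\kappa_n>1$ by
\begin{equation}\label{KAPPA}
\kappa_n+\frac1{\kappa_n}=2+\frac{8(n+2)}{\lfloor n^2/4\rfloor}.
\end{equation}
Thus $\kappa_2=17+12\sqrt2$, $\kappa_3=11+2\sqrt{30}$, $\kappa_4=7+4\sqrt3$, and $\kappa_n=1+\sqrt{32/n}+O(1/n)$.

\head{Corollary 4.3.} Let $n\ge2$.
\begin{enumerate}
\item If $\cond(V)\le\kappa_n$ almost surely, then the conclusions of Theorem 3.4 hold with $\sigma=I_n$.
\item For each $\kappa>\kappa_n$ there is a mixture with at most four components, such that $\cond(V)\le\kappa$, which has at least two best Gaussian approximations.
\end{enumerate}

\head{Proof.} We use the sharp form of Schweitzer's inequality (see Lupa\c{s} (1972)), whose proof is short. The function $(\sum v_i)(\sum1/v_i)$ is convex in each variable, so its maximum on $[1,\kappa]^n$ is attained at a vertex. If $k$ coordinates equal $\kappa$ and the others equal $1$, its value is $n^2+k(n-k)(\kappa+\kappa^{-1}-2)$. Hence
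$$\max\{\phi(v)^2\,;\ \cond(v)\le\kappa\}=n^2+\lfloor n^2/4\rfloor(\kappa+\kappa^{-1}-2).$$
This is at most $(n+4)^2$ exactly when $\kappa\le\kappa_n$, which proves part 1.

If $\kappa>\kappa_n$, choose $v$ with $\cond(v)\le\kappa$ and $\phi(v)>n+4$. Follow the proof of Theorem 4.2, with $D$ so small that $\cond\le\kappa$ on $D$. Only the atom $u$ remains to be checked. Let $s_-$ and $s_+$ be the extreme eigenvalues of $S_v$. Since $S_u=-\theta S_v$,
$$\log\cond(u)=\int_{s_-}^{s_+}\frac{2\theta\,ds}{1-\theta^2s^2}\le\int_{s_-}^{s_+}\frac{2\,ds}{1-s^2}=\log\cond(v),$$
and part 2 follows. \hfill$\square$

\head{Remarks.}
\begin{enumerate}
\item By part 2 of Theorem 4.2, the words ``almost surely'' in Theorem 3.4 cannot be replaced by ``with probability at least $1-\varepsilon$'' for any $\varepsilon>0$. This remains so if $n+4$ is lowered to any constant larger than $n$.
\item Theorem 3.4 is optimal as a condition on the set which carries $\mu$. We do not claim that this condition is necessary for an individual $\mu$. Indeed $J$ depends only on $f$, so it is enough that one of the mixing laws of $f$ be carried by some $\CC_\sigma$. For instance, Letac and Massam (2020) show that an orthogonally invariant $\mu$ gives the same $f$ as a law carried by the multiples of $I_n$.
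\end{enumerate}

\subsection{Two examples of non uniqueness}

The proof of Theorem 4.2 does not say which $\mu_{s,x}$ has two minimizers. With symmetry one can be more explicit.

\head{Example 2.} Let $n=2$, and let $V$ be $\diag(1,100)$ or $\diag(100,1)$, each with probability $1/2$. We show that there are at least two best approximations. The law of $V$ is invariant under the exchange of the coordinates and under their changes of sign. By \eqref{EQUIV}, a unique minimizer would therefore have the form $\tau I_2$. With $p_1=\tau/(\tau+1)$ and $p_2=\tau/(\tau+100)$, equation \eqref{CRIT} becomes
$$p_1p_2(p_1+p_2)^2=\tfrac14.$$
The left-hand side increases with $\tau$. At $\tau=20$ it is less than $\frac16(\frac76)^2<\frac14$, and at $\tau=25$ it equals $\frac5{26}(\frac{151}{130})^2>\frac14$. Hence $p_1>20/21$ and $p_2<1/5$. For $h=\diag(1,-1)$ and for both values of $W$,
$$H_W(h)=-(p_1-p_2)^2+2p_1(1-p_1)+2p_2(1-p_2)<-\frac9{16}+\frac2{21}+\frac8{25}<0.$$
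By \eqref{HESS}, $\tau I_2$ is not a minimizer, and the claim follows.

\head{Example 3.} Let $n=2k\ge6$. We construct a mixture with a continuum of best approximations. Define $w_\omega\in\PP$ by
$$S_{w_\omega}=\frac9{10}\,r_\omega,\qquad r_\omega=\begin{pmatrix}\cos\omega&\sin\omega\\ \sin\omega&-\cos\omega\end{pmatrix}\otimes I_k,$$
and let $\rho$ be the law of $w_\omega$ when $\omega$ is uniform on $[0,2\pi]$. Then $\Delta_{w_\omega}$ is constant, and $P_{w_\omega}$ has mean $\frac12I_n$. For $h=r_0$ we have $q(h)=2n$ and $q(r_\omega h)=n^2\cos^2\omega+2n\cos2\omega$. By \eqref{HS},
$$4\int H_w(h)\,\rho(dw)=2n-\frac{81}{200}\,n^2<0.$$
Let $\mu_*$ be given by Lemma 4.1. It has compact support, so its mixture is in $L^2(\R^n)$. Let $t_0$ be a minimizer of $J_{\mu_*}$. Then $t_0$ and $I_n$ are distinct critical points, and by part 3 of Proposition 2.1, $t_0$ is not a multiple of $I_n$.

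The law $\mu_*$ is invariant under conjugation by the connected group $G$ of the matrices $u_1\otimes u_2$, where $u_1\in SO(2)$ and $u_2\in SO(k)$. Since $k\ge3$, a symmetric matrix which commutes with $G$ has the form $s\otimes I_k$, where $s$ is symmetric and commutes with $SO(2)$. Such a matrix is a multiple of $I_n$. The orbit of $t_0$ under $G$ is therefore a connected set with more than one point, and by \eqref{EQUIV} all its points are minimizers.

\section{References}

\refitem\textsc{D'Ortenzio, A. and Manes, C.} (2021) Consistency issues in Gaussian mixture models reduction algorithms. arXiv 2104.12586.

\refitem\textsc{Horn, R. A. and Johnson, C. R.} (1991) \textit{Topics in Matrix Analysis}, Cambridge University Press.

\refitem\textsc{Klee, V.} (1961) Convexity of Chebyshev sets. \textit{Math. Ann.} \textbf{142}, 292--304.

\refitem\textsc{Letac, G. and Massam, H.} (2020) Gaussian approximation of Gaussian scale mixtures. \textit{Kybernetika} \textbf{56}, 1063--1080. Statements are numbered here as in arXiv 1810.02036.

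\refitem\textsc{Lupa\c{s}, A.} (1972) A remark on the Schweitzer and Kantorovich inequalities. \textit{Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.} No. 381--409, paper 383.

\refitem\textsc{Popa, D. and Ra\c{s}a, I.} (2007) Inequalities involving the inner product. \textit{J. Inequal. Pure Appl. Math.} \textbf{8}, 3, Article 86.

\refitem\textsc{Teixeira, P. B. C., de Oliveira, \^A. T. and de Gusm\~ao, F. R. S.} (2026) Label symmetry, canonical parametrization and the homoscedastic restriction in two-component Gaussian mixtures. arXiv 2612.11344.

\refitem\textsc{Vlasov, L. P.} (1973) Approximative properties of sets in normed linear spaces. \textit{Russian Math. Surveys} \textbf{28}, 6, 1--66.

\end{document}
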